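# From Local Elasticity to the Information Bottleneck: Exact Limits of Two Nonlinear Feature SDEs

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Wang and Su modeled the features of a classifier by locally elastic stochastic differential equations (LE-SDEs), with a linear drift in place of backpropagation. What do the features converge to if backpropagation is kept? We answer this for two models. The first has an arbitrary constant, positive semi-definite, class-level elasticity matrix and Gaussian initial features. The second is a two-layer linear network on an isotropic Gaussian mixture, trained by gradient flow with noise in its first layer. Both have $K$ classes, at least $K-1$ feature dimensions, isotropic noise, and a softmax classifier trained jointly on the population cross-entropy. Weight decay is zero or vanishing.

We let the noise shared between samples vanish, which for the network means that the input dimension grows. At each time in an exponentially long window, the rescaled features are then, with high probability, close to the unique maximizer of their mutual information with the label minus an explicit penalty. For the network this is the *information bottleneck* optimum among linear Gaussian encoders. The features retain label information exactly when an elasticity-to-noise ratio exceeds an explicit threshold. Above it, balanced classes with two-valued elasticity form an exact simplex. For the first model we also characterize the nondegenerate elasticity matrices that give neural collapse at low noise.

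## 1 Introduction

How does training pull the features of different classes apart, and what fixes their final arrangement? Zhang, Wang and Su [23] approached these questions through *local elasticity* [8], the tendency of an update on one sample to move similar samples more than dissimilar ones. They gave each feature a Brownian noise and a drift governed by a class-level elasticity matrix. For two classes they found separation exactly when the intra-class effect $\alpha$ exceeds the inter-class effect $\beta$.

Their drift is linear in the features. Appendix B of [23] derives the softmax drift of backpropagation and then linearizes it, and the simplex in their neural collapse result is built into the linearization. Their open problems include general elasticity matrices, imbalanced classes and more faithful drifts.

We keep the backpropagation drift and train the classifier along with the features. The resulting system is nonconvex and time-inhomogeneous, yet its limit can be identified exactly. We treat both the class-level model and a two-layer linear network on a high-dimensional Gaussian mixture. Throughout, the loss is the population loss, the elasticity matrix is constant, and the noise is isotropic.

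Our main result, Theorem 3.2, is that **the dynamics globally maximize a penalized mutual information between features and labels**. It holds as the noise shared between samples vanishes, uniformly over compact sets of nondegenerate initializations, including saddle points. The penalty comes from the accumulated noise and is present even without weight decay. The theorem has four consequences.

1. The network converges to the information bottleneck optimum among linear Gaussian encoders. The noise level sets the trade-off parameter.
2. There is a sharp phase transition for every positive semi-definite elasticity matrix and all class proportions. In the balanced two-valued case it lies at $\alpha-\beta=K\sigma^2/2$, where $\sigma$ is the noise level.
3. When the limiting class means are affinely independent, the confusion probabilities are given by the inverse of an elasticity matrix.
4. In the class-level model with nondegenerate elasticity, neural collapse occurs at low noise if and only if the inverse of the centered elasticity matrix has negative off-diagonal entries. Local elasticity alone does not ensure this.

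### 1.1 Related Work

**Dynamics of Neural Collapse.** Papyan, Han and Donoho [13] discovered neural collapse and showed that the simplex has the best error exponent under vanishing Gaussian noise. Seleznova et al. [18] derive collapse from a block-structured tangent kernel, assuming squared loss, centered features and a vanishing invariant. For cross-entropy with unconstrained features, Ji et al. [9] prove convergence to a KKT point, and Garrod et al. [6] prove convergence to the simplex from Hadamard initializations. These dynamics are noiseless, so our theorem does not contain these results. In our noisy setting, no special alignment at initialization and no symmetry between classes is needed. Han et al. [7] study squared-loss dynamics restricted to a path on which the classifier is optimal. We prove that the classifier tracks such a path.

**Noise and the Information Bottleneck.** Shwartz-Ziv and Tishby [20] proposed that diffusion of the weights drives representations to the information bottleneck optimum of [21]. The idea that diffusing weights act as a Gaussian channel appears in [19], and [1] relates weight noise to compression. Saxe et al. [17] showed that compression is not a general feature of training. The Gaussian bottleneck is solved in [3], and [16, 22] relate the bottleneck to neural collapse. We know of no earlier proof that noisy cross-entropy training of a network converges globally to an exactly identified bottleneck optimum.

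**Tools.** We use the concavity of mutual information in the matrix signal-to-noise ratio [14, 15] and a rank-deficiency argument from low-rank optimization [10]. Our reduction to summary statistics is in the spirit of [2], but must hold for growing times. Logarithmic escape from an unstable equilibrium goes back to Kifer [12]. We need a version that allows degenerate, non-isolated saddles.

## 2 Binary Separation via the Nonlinear LE-SDE

### 2.1 Setup, Notations and Assumptions

We write $|\cdot|$ for the Euclidean or Frobenius norm, $(\cdot)^+$ for the pseudoinverse, and $P=I-\mathbf 1\mathbf 1^\top/K$. The letters $\xi,\zeta$ denote independent standard Gaussian vectors.

**Classification Problem.** The label $Y\in[K]$, $K\ge2$, has probabilities $\pi_k>0$. The feature is $X\in\mathbb R^p$ with $p\ge K-1$. A classifier $\theta=(W,b)\in\mathbb R^{p\times K}\times\mathbb R^K$ has output, residual and loss
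$$q=\operatorname{softmax}(W^\top X+b),\qquad r=e_Y-q,\qquad L=-\mathbb E\log q_Y .$$
Losses and information quantities are computed over the population, with the current weights held fixed.

**Training Dynamics.** The classifier follows $\dot\theta=-\nabla_\theta L-\lambda\theta$, with weight decay $\lambda\ge0$. Replacing $(W,b)$ by $(WP,Pb)$ changes neither $q$ nor $Wr$. We therefore assume $W\mathbf 1=0$ and $\mathbf 1^\top b=0$, which the flow preserves.

**Local Elasticity.** The elasticity matrix $E\in\mathbb R^{K\times K}$ is positive semi-definite (PSD), as any class average of a tangent kernel is. Let $\mu=E^{1/2}$ have columns $\mu_k$. We call $E$ *two-valued* if its diagonal entries equal $\alpha$ and the others equal $\beta$, and then put $\gamma=\alpha-\beta$. The noise level is $\sigma>0$.

### 2.2 Two Specific Models

**Class-Level Model (C-model).** A sample of class $k$ follows
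$$dX^k_t=\Big(\sum_l E_{kl}\,\pi_l\,W_t\,\mathbb E[r\mid Y=l]-\lambda X_t^k\Big)dt+\sigma\,dB_t^{\rm own}+\epsilon\sigma\,dB_t\,\mu_k. \tag{1}$$
This is backpropagation to the last-layer features under the assumption of [23] that impacts depend only on classes. Each sample has its own Brownian motion $B^{\rm own}$. We have added a small noise of size $\epsilon>0$, driven by a $p\times K$ Brownian motion $B$ shared by all samples. Population averages are conditional on $B$.

Initially $X_0^k\sim\mathcal N(A_0\mu_k,s_0^2I)$ with $s_0>0$. This allows arbitrary class means when $E$ is invertible.

**Network Model (N-model).** The input is $z=(\mu_Y,0)+\sqrt\kappa\,\zeta\in\mathbb R^{K+D}$, with $\kappa>0$. After a rotation, every Gaussian mixture in this dimension with covariance $\kappa I$ has this form, and $E$ is the Gram matrix of its means. The feature is $X=Uz$, and
$$dU_t=-(\nabla_UL+\lambda U_t)\,dt+\epsilon\sigma\,dB_t,\qquad \epsilon^2=\frac1{\kappa D}, \tag{2}$$
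where $B$ is now a $p\times(K+D)$ Brownian motion.

This is also an LE-SDE, since for a fixed input
$$dX_t=\big(W_t\,\mathbb E_{z'}[\langle z,z'\rangle r']-\lambda X_t\big)dt+\epsilon\sigma\,dB_t\,z .$$
Here $r'$ is the residual of the sample $z'$. The impact $\langle z,z'\rangle$ varies between samples and has class averages $E_{kl}$. As $D\to\infty$, the noises of different samples decorrelate and have variance rate $\sigma^2$.

**Common Notation.** Set $\kappa=0$ in the C-model and $s_0=1$ in the N-model. In both models (Appendix A), the features at time $t$ have the law of
$$X=A_tu+N_t^{1/2}\xi,\qquad u=\mu_Y+\sqrt\kappa\,\zeta\in\mathbb R^K. \tag{3}$$
In the N-model, $u$ is the label-relevant part of the input, $U=[A,U_\perp]$ and $N=\kappa U_\perp U_\perp^\top$. The class means, within-class covariance and signal-to-noise matrix are
$$M=A\mu,\qquad \Sigma=\kappa AA^\top+N,\qquad Q=A^\top\Sigma^{-1}A .$$
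The noise scale $s_t$ and the diffusion clock $\tau$ are defined by
$$\frac{d}{dt}s_t^2=\sigma^2-2\lambda s_t^2,\qquad \tau(t)=\int_0^t\frac{\sigma^2}{s_{t'}^2}\,dt'=\log\frac{s_t^2}{s_0^2}+2\lambda t .$$

### 2.3 Binary LE-SDE

An informal calculation shows the mechanism. Take the C-model with two balanced classes, two-valued $E$ and $p=1$. Suppose that the class means are $\pm m_t$, that the classifier is always Bayes optimal, and that the shared noise can be ignored. Then $\omega=m_t^2/s_t^2$ satisfies
$$\frac{d\omega}{d\tau}=\omega\Big(\frac{\gamma}{\sigma^2}\operatorname{mmse}(\omega)-1\Big),$$
where $\operatorname{mmse}(\omega)$ is the least mean squared error for a random sign observed at signal-to-noise ratio $\omega$.

This function decreases from $1$ to $0$. So $\omega$ decays to zero if $\gamma\le\sigma^2$, and otherwise has a finite positive stable point. Moreover, $\operatorname{mmse}/2$ is the derivative of the mutual information, so the stable point maximizes information minus a linear cost. The next section proves this conclusion in general, without the suppositions.

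## 3 General Nonlinear LE-SDE

### 3.1 The Limit Theorem

For PSD matrices $Q\in\mathbb R^{K\times K}$ with $\kappa Q\prec I$, define
$$\mathcal I(Q)=I(Y;\,Q^{1/2}\mu_Y+\xi),\qquad 
\Phi(Q)=\begin{cases}\mathcal I(Q)-\dfrac{\sigma^2}{4}\operatorname{tr}Q,&\kappa=0,\\[2mm] \mathcal I(Q)+\dfrac{\sigma^2}{4\kappa}\log\det(I-\kappa Q),&\kappa>0.\end{cases}$$
In (3), the statistic $A^\top\Sigma^{-1}X$ is sufficient for $Y$ and is distributed as $Q\mu_Y+Q^{1/2}\xi$. Hence $I(Y;X)=\mathcal I(Q)$.

Let $\bar q$ be the posterior of $Y$ in this channel, and put
$$R(Q)=\mathbb E[\operatorname{diag}(\bar q)-\bar q\bar q^\top],\qquad G(Q)=\tfrac12\mu R(Q)\mu-\tfrac{\sigma^2}{4}(I-\kappa Q)^{-1}.$$
Let $\mathcal V$ be the span of the differences $\mu_k-\mu_l$.

**Proposition 3.1 (Information Functional).** *The function $\Phi$ is concave and has a unique maximizer $Q^*$. It is characterized by*
$$G(Q^*)\preceq0,\qquad G(Q^*)Q^*=0, \tag{4}$$
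*and its range lies in $\mathcal V$.*

**Theorem 3.2 (Limit of the Nonlinear LE-SDE).** *Consider either model. Fix $K$, $p\ge K-1$, $\pi$, $E$, $\sigma$, $\kappa$, $s_0$, and a compact set of initial values $(A_0,N_0,W_0,b_0)$ with $N_0\succ0$. For every $\delta>0$ there are $C,\epsilon_0>0$ with the following property. Let $0<\epsilon\le\epsilon_0$ and $0\le\lambda\le\epsilon^2$, and let $t$ satisfy*
$$\log^3(1/\epsilon)\le\tau(t)\le\exp(\epsilon^{-2}).$$
*Then, from every initial value in the set, with probability at least $1-C/\log(1/\epsilon)$,*
$$|Q_t-Q^*|+\Big|\frac{\Sigma_t}{s_t^2}-I\Big|+\Big|s_tW_t-\frac{M_tP}{s_t}\Big|+\big(L_t-H(Y\mid X_t)\big)\le\delta. \tag{5}$$

Thus, up to rotation, $X_t/s_t$ approaches a Gaussian mixture with identity covariance whose means have Gram matrix
$$S^*=\mu Q^*\mu .$$
The classifier approaches the Bayes rule and aligns with the centered class means. Below, "the limit" refers to this mixture and classifier.

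The theorem allows the start $A_0=W_0=0$. It also covers i.i.d. $\mathcal N(0,1/D)$ first-layer weights with a bounded classifier, since these lie in a fixed compact set with probability tending to one. In the N-model the window opens at time $\exp(O(\log^3D))$ without weight decay, and at time $O(D\log^3D)$ with $\lambda=\epsilon^2$. The proofs are in Appendices B and C.

### 3.2 Connection with the Information Bottleneck

A *linear Gaussian encoder* of $u$ is a variable $Au+N^{1/2}\xi$ of any dimension, with $N\succ0$. The network's features are such an encoder, with the irrelevant input coordinates supplying the noise.

**Corollary 3.3 (Bottleneck Optimality).** *In the N-model, under the conditions of Theorem 3.2,*
$$I(u;X_t)-\beta_{\rm IB}\,I(Y;X_t),\qquad \beta_{\rm IB}=1+\frac{2\kappa}{\sigma^2},$$
*converges in probability, as $D\to\infty$, to its minimum over all linear Gaussian encoders of $u$.*

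This proves the mechanism proposed in [19, 20] for this network and this class of encoders. The proofs of this and all remaining statements are in Appendix D.

### 3.3 The Separation Theorem

Let $\gamma_1\ge\dots\ge\gamma_K$ be the eigenvalues of $\mu(\operatorname{diag}\pi-\pi\pi^\top)\mu$.

**Theorem 3.4 (Phase Transition).** *In the limit of either model:*

1. *If $\gamma_1\le\sigma^2/2$, then $Q^*=0$ and the features are independent of the label.*
2. *If $\gamma_1>\sigma^2/2$, then $0<\mathcal I(Q^*)<H(Y)$ and $1\le\operatorname{rank}Q^*\le\#\{j:\gamma_j>\sigma^2/2\}$.*

Below the threshold, training erases label information even from well-separated initial features. Above it, the classes keep some overlap. Both phases differ from the linear binary model of [23], where any constant gap $\alpha>\beta$ gives perfect separation.

The overlap can be computed. Let $\widehat Y$ be a label drawn from the softmax output.

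**Proposition 3.5 (Confusion Is Inverse Elasticity).** *If $\operatorname{rank}Q^*=K-1$, then in the limit*
$$\mathbb P(Y=k,\widehat Y=l)=-\frac{\sigma^2}{2}\Big[\big(P(E-\kappa S^*)P\big)^+\Big]_{kl},\qquad k\ne l .$$

In the C-model the right side does not depend on the class proportions. For two-valued $E$, class $k$ then has error rate $(K-1)\sigma^2/(2K\gamma\pi_k)$. If a class is so rare that this number exceeds one, the limiting means must be affinely dependent. This is a dynamical relative of minority collapse [5].

### 3.4 Connection with Neural Collapse

Vectors form a *simplex equiangular tight frame* (ETF) if their Gram matrix is a positive multiple of $P$.

**Corollary 3.6 (Exact Simplex at Finite Noise).** *In either model, let the classes be balanced and $E$ two-valued. If $\gamma\le K\sigma^2/2$, then $Q^*=0$. Otherwise $Q^*=\omega P$ for some $\omega>0$. In the limit, the class means and classifier vectors then form the same simplex ETF, the most probable label is that of the nearest mean, and*
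$$\mathbb P(\widehat Y\ne Y)=\frac{(K-1)\sigma^2}{2\gamma(1-\kappa\omega)} .$$

For general $E$, the geometry is decided by a sign pattern.

**Theorem 3.7 (Criterion for Neural Collapse).** *Consider the limit of the C-model, with arbitrary $\pi$. Assume that $PEP$ has rank $K-1$, and let $\Lambda=(PEP)^+$.*

1. *If $\Lambda_{kl}<0$ for all $k\neq l$, then $PS^*P/(8\log(1/\sigma))\to P$ as $\sigma\to0$. Thus the centered means and the classifier approach a simplex ETF, and within-class variation becomes negligible compared with the distances between classes.*
2. *If $\Lambda_{kl}\ge0$ for some $k\ne l$, then for every $\sigma>0$ the class means are affinely dependent. They neither form a simplex ETF nor approach one.*

The condition in part 1 says that the simplex with vertices $\mu_k$ has only acute dihedral angles (see [4]). It can fail under local elasticity. The matrix
$$E=\begin{pmatrix}1&0.6&0\\0.6&1&0.6\\0&0.6&1\end{pmatrix}$$
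is positive definite, and each intra-class effect exceeds each inter-class effect. However, $\Lambda_{13}=1/3$, so the three limiting means are collinear at every noise level.

As $\kappa\to0$ with $\sigma$ fixed, the N-model maximizer converges to the C-model maximizer. The criterion therefore also describes the network when $\kappa\to0$ is taken first.

## 4 Discussion and Future Works

In both models, the limiting representation solves a concave problem that trades label information against a cost set by elasticity and noise. The following questions are not covered.

**(i) Mini-batch Noise and Finite Samples.** Our noise is isotropic and injected. Mini-batch noise is anisotropic and shrinks with the residuals, so it may select a different limit. We also do not treat finite training sets.

**(ii) Evolving Elasticity.** The matrix $E$ is constant here, whereas [23] lets it vary and estimates it in deep nonlinear networks.

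**(iii) Label Corruption.** With corrupted labels a linear classifier is no longer Bayes optimal, and our concavity argument does not apply.

## Appendix A. Derivation of the Rescaled Dynamics

**Features.** In (1), the backpropagation drift is the same for all members of class $k$ and equals $W\,\mathbb E[r\mu_Y^\top]\mu_k=-(\nabla_AL)\mu_k$. So (3) holds with $N_t=s_t^2I$ and
$$dA=-(\nabla_AL+\lambda A)\,dt+\epsilon\sigma\,dB .$$

In the N-model, $A$ obeys the same equation. The loss depends on $U_\perp$ only through $N$, so $\nabla_{U_\perp}L=2\kappa(\nabla_NL)U_\perp$. While $N\succ0$, Itô's formula and $\kappa D\epsilon^2=1$ give
$$dN=\big[-2\kappa\big((\nabla_NL)N+N\nabla_NL\big)-2\lambda N+\sigma^2I\big]dt+\epsilon\sigma\sqrt\kappa\,\big(dB'N^{1/2}+N^{1/2}dB'^\top\big).$$
Here $dB'=dB_\perp U_\perp^\top(U_\perp U_\perp^\top)^{-1/2}$, where $B_\perp$ is the block of $B$ driving $U_\perp$. This is a $p\times p$ Brownian motion independent of the one driving $A$.

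Solutions do not explode. Indeed, convexity gives $-\langle\nabla_\theta L,\theta\rangle\le\log K$, and the gradient in the feature parameters is bounded by a multiple of $|W|$.

**Rescaling.** The map $(A,N,W)\mapsto(A/s,N/s^2,sW)$ preserves $L$ and $Q$. In the rest of Appendices A–C, the symbols $A,N,M,\Sigma$ denote rescaled quantities. Put $V=sW$ and $\vartheta=(V,b)$.

In the N-model, let $x=(A,N)$ and $h(N)=\operatorname{tr}N-\log\det N-p$. Define
$$\mathcal F(x,\vartheta)=\frac{L}{\sigma^2}+\frac{|A|^2}{4}+\frac{h(N)}{4\kappa},\qquad 
\Gamma(x)(Z_1,Z_2)=\Big(Z_1,\ \sqrt\kappa\,(Z_2N^{1/2}+N^{1/2}Z_2^\top)\Big).$$
In the C-model $N\equiv I$. There we take $x=A$, let $\Gamma$ be the identity, and omit all terms containing $h$.

The operator $a=\Gamma\Gamma^\top$ is smooth and positive definite. On the symmetric component it acts as $Z\mapsto2\kappa(ZN+NZ)$, so it sends $\nabla h(N)/(4\kappa)$ to $N-I$. Since $\dot s/s=\dot\tau/2-\lambda$, weight decay cancels from the feature equations. In the clock $\tau$ they become
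$$dx=-a(x)\nabla_x\mathcal F\,d\tau+\epsilon\,\Gamma(x)\,dB_\tau . \tag{6}$$

**Classifier.** Take $\epsilon$ small enough that $2\lambda s_0^2\le\sigma^2$. Then
$$s^{-2}=\frac{2\lambda}{\sigma^2}+\Big(s_0^{-2}-\frac{2\lambda}{\sigma^2}\Big)e^{-\tau},\qquad \varrho:=\frac{\lambda s^2}{\sigma^2}\in[0,\tfrac12]. \tag{7}$$
Define
$$\hat\theta=(\hat W,\hat b)=(V/s^2,\,b/s),\qquad g=(g_W,g_b)=(s^2\nabla_V\mathcal F,\,s\nabla_b\mathcal F).$$
With primes denoting $d/d\tau$, we have $s'/s=\frac12-\varrho$, and hence
$$V'=-s^2g_W+(\tfrac12-2\varrho)V,\qquad b'=-sg_b-\varrho b,\qquad \hat\theta'=-g-\tfrac12\hat\theta . \tag{8}$$
In particular,
$$\langle\nabla_\vartheta\mathcal F,\vartheta'\rangle=-|g|^2+(\tfrac12-2\varrho)\langle g_W,\hat W\rangle-\varrho\langle g_b,\hat b\rangle . \tag{9}$$

## Appendix B. Further Details on the Information Functional

### B.1 Proof of Proposition 3.1

We use the following result of [15, Lemma 4]; see also [14]. Let $\mathsf C=\operatorname{Cov}(\mu_Y\mid Q^{1/2}\mu_Y+\xi)$. Along a segment in the PSD cone with direction $Z$, the first two derivatives of $\mathcal I$ are
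$$\tfrac12\,\mathbb E\operatorname{tr}(\mathsf CZ)\qquad\text{and}\qquad-\tfrac12\,\mathbb E\operatorname{tr}(\mathsf CZ\mathsf CZ). \tag{10}$$
Both are continuous on the closed cone, by dominated convergence.

Since $\mathbb E\,\mathsf C=\mu R\mu$, the function $\Phi$ is concave with gradient $G$. Its superlevel sets are compact because $0\le\mathcal I\le H(Y)$. So it has a maximizer, and (4) is the first-order condition on the PSD cone.

Every posterior probability is positive, so $\mathsf C$ has range exactly $\mathcal V$. The equation $GQ=0$ reads
$$\mu R\mu\,Q=\tfrac{\sigma^2}2(I-\kappa Q)^{-1}Q .$$
The right side has the same range as $Q$. Hence every maximizer has range in $\mathcal V$. If two maximizers differed by $Z\neq0$, then $Z$ would have range in $\mathcal V$, and the second derivative in (10) would be strictly negative between them. This is impossible. ∎

### B.2 The Landscape

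**Lemma B.1 (The Classifier).** *The function $\mathcal F$ is smooth, has compact sublevel sets, and has positive definite Hessian in $\vartheta$. For fixed $x$, it is minimized at*
$$\vartheta^*(x)=\Big(\Sigma^{-1}MP,\ \ P\big(\log\pi_k-\tfrac12m_k^\top\Sigma^{-1}m_k\big)_k\Big),$$
*where $m_k$ are the columns of $M$. At this point $L=H(Y\mid X)$.*

*Proof.* Smoothness follows by differentiating under the Gaussian expectation. The Hessian of $L$ in a direction $(\tilde V,\tilde b)$ is the expected variance, under $q$, of the coordinates of $\tilde V^\top X+\tilde b$. Since $X$ has full support, it vanishes for a centered direction only if that direction is zero. The classifier $\vartheta^*$ outputs the posterior, so it is the minimizer.

Since $L\ge0$, a bound on $\mathcal F$ confines $x$ to a compact set with $N\succ0$. With $o=V^\top X+b$, we have $L\ge\mathbb E[\max_lo_l-o_Y]$. This lower bound is continuous, and positively homogeneous in $\vartheta$. It is positive for centered $\vartheta\ne0$, because each class has full support. Thus $L\ge c|\vartheta|$ on that compact set of $x$. ∎

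Put $F(x)=\mathcal F(x,\vartheta^*(x))$, which is smooth. From $\det N=\det\Sigma\cdot\det(I-\kappa Q)$ and $\operatorname{tr}\Sigma=\kappa|A|^2+\operatorname{tr}N$, we obtain
$$F(x)=\frac{H(Y)-\Phi(Q)}{\sigma^2}+\frac{h(\Sigma)}{4\kappa}. \tag{11}$$

**Lemma B.2 (Critical Points).** *The global minimizers of $F$ are the points with $\Sigma=I$ and $Q=Q^*$. At every other critical point, $\nabla^2F$ has a negative eigenvalue. All critical values are at most $H(Y)/\sigma^2$.*

*Proof.* Use the coordinates $(\tilde A,\Sigma)$ with $\tilde A=\Sigma^{-1/2}A$. They range over $\kappa\tilde A^\top\tilde A\prec I$ and $\Sigma\succ0$, with $\Sigma=I$ fixed in the C-model. We have $Q=\tilde A^\top\tilde A$. The first claim follows from (11), since $\operatorname{rank}Q^*\le K-1\le p$.

At a critical point, $\Sigma=I$ and $\tilde AG=0$, where $G=G(Q)$. Thus $GQ=0$. Concavity gives
$$0=\Phi(0)\le\Phi(Q)-\operatorname{tr}(GQ)=\Phi(Q),$$
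which proves the last claim.

If $G\preceq0$, then $Q=Q^*$ by (4). Otherwise $G$ has a unit eigenvector $w$ with eigenvalue $\nu>0$, and $\tilde Aw=0$. It also has a negative eigenvalue, because its quadratic form is negative definite on $\mathcal V^\perp\ne\{0\}$. Therefore
$$\operatorname{rank}\tilde A\le\dim\ker G\le K-2<p .$$
Choose a unit vector $f$ orthogonal to the range of $\tilde A$. Replacing $\tilde A$ by $\tilde A+\eta fw^\top$ changes $Q$ to $Q+\eta^2ww^\top$. This raises $\Phi$ by $\nu\eta^2+o(\eta^2)$. ∎

## Appendix C. Proof of Theorem 3.2

We show in turn that the process stays in a compact set, that the classifier tracks $\vartheta^*$, and that the features leave all saddles. Write $\ell=\log(1/\epsilon)$. Constants $c,C>0$ may depend on the fixed data and the accuracy, but not on $\epsilon$, $\lambda$ or $t$. We take $\epsilon$ small throughout.

### C.1 Confinement

Let $\mathcal G=\mathcal F+\frac14|\hat\theta|^2$. Choose $C_1$ so that $C_1-2$ bounds both $H(Y)/\sigma^2$ and all initial values of $\mathcal G$. Let $T$ be the first time $\tau$ at which $\mathcal G=C_1+2$. Until then the state lies in the compact set $\mathcal K=\{\mathcal F\le C_1+2\}$. On $\mathcal K$, whenever $s\ge1$,
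$$|\hat\theta|\le C/s,\qquad |g|\ge s|\nabla_\vartheta\mathcal F|. \tag{12}$$

**Lemma C.1.** *For all $\tau\ge0$, we have $\mathbb P(T\le\tau)\le C(1+\tau)\exp(-2/\epsilon^2)$.*

*Proof.* By (8) and (9), the classifier contributes to the drift of $\mathcal G$ the amount
$$-|g|^2-2\varrho\langle g_W,\hat W\rangle-(\varrho+\tfrac12)\langle g_b,\hat b\rangle-\tfrac14|\hat\theta|^2\le-\big(|g|-\tfrac12|\hat\theta|\big)^2 .$$
The inequality holds because $2\varrho$ and $\varrho+\frac12$ lie in $[0,1]$. By (6) and Itô's formula, the drift of $Z=\exp(\mathcal G/\epsilon^2)$ before $T$ is at most
$$\epsilon^{-2}Z\Big[-\tfrac12|\Gamma^\top\nabla_x\mathcal F|^2-\big(|g|-\tfrac12|\hat\theta|\big)^2+C\epsilon^2\Big]. \tag{13}$$
In particular, it is at most $CZ$.

By Lemmas B.1 and B.2, $\mathcal F$ has no critical point in the compact set $\{C_1-1\le\mathcal F\le C_1+2\}$. So $|\nabla\mathcal F|\ge c$ there. Suppose that $\mathcal G\ge C_1$ and that $s$ exceeds a sufficiently large constant. By (12), the state lies in this set, and the bracket in (13) is at most $-c+Cs^{-2}+C\epsilon^2<0$.

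By (7), $s$ exceeds that constant for all $\tau\ge\tau_c$, where $\tau_c$ is independent of small $\epsilon$. After $\tau_c$, the drift of $Z$ is therefore at most $C\exp(C_1/\epsilon^2)$. Using Grönwall's inequality up to $\tau_c$, we get
$$\mathbb EZ_{\tau\wedge T}\le C(1+\tau)\exp(C_1/\epsilon^2).$$
Markov's inequality finishes the proof. ∎

### C.2 Tracking the Bayes Classifier

Let $\Delta=\mathcal F(x,\vartheta)-F(x)=(L-H(Y\mid X))/\sigma^2\ge0$. By Lemma B.1, $\Delta$ is strongly convex in $\vartheta$, uniformly on compact sets. Its full gradient vanishes at $\vartheta=\vartheta^*(x)$. Hence on $\mathcal K$,
$$|\nabla_\vartheta\mathcal F|^2\ge c\Delta,\qquad |\nabla_x\Delta|^2\le C|\vartheta-\vartheta^*(x)|^2\le C\Delta. \tag{14}$$

**Lemma C.2.** *For $\tau\ge2\ell+1$, we have $\mathbb E[\Delta_\tau;\ \tau<T]\le C\epsilon^4$.*

*Proof.* Let $2\ell\le\tau<T$. By (7) and $\lambda\le\epsilon^2$, we have $s^{-2}\le C\epsilon^2$. By (9), (12) and (14), the classifier contributes at most
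$$-\tfrac12|g|^2+C|\hat\theta|^2\le-cs^2\Delta+Cs^{-2}$$
to the drift of $\Delta$. By (6) and (14), the features contribute at most $C\sqrt\Delta+C\epsilon^2$. Young's inequality bounds the total by $-k\Delta+C\epsilon^2$, with $k=c\epsilon^{-2}$.

Apply Itô's formula to $e^{k\tau}\Delta_\tau$ from $2\ell$ to $\tau\wedge T$, on the event $\{T>2\ell\}$. Since $0\le\Delta\le C$ on $\mathcal K$,
$$\mathbb E[\Delta_\tau;\ \tau<T]\le Ce^{-k(\tau-2\ell)}+C\epsilon^2/k\le C\epsilon^4 .\qquad∎$$

Put $v=-a\nabla F$. Equation (6) now reads
$$dx=\big(v(x)-a\nabla_x\Delta\big)d\tau+\epsilon\Gamma\,dB,\qquad \mathbb E\big[|a\nabla_x\Delta|;\ \tau<T\big]\le C\epsilon^2\quad(\tau\ge2\ell+1). \tag{15}$$
The error in the drift is of smaller order than the noise. This will prevent it from holding the process at a saddle.

### C.3 Leaving the Saddles

Let $\mathcal A=v\cdot\nabla+\frac{\epsilon^2}2\operatorname{tr}(a\nabla^2)$. Let $\mathcal K_0$ be the projection of $\mathcal K$ onto $x$, and let $F_*=\min F$.

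**Lemma C.3.** *For each $\eta>0$ there is a $C^2$ function $\Upsilon$, depending on $\epsilon$, such that on $\mathcal K_0$*
$$|\Upsilon|\le C\ell^2,\qquad|\nabla\Upsilon|\le C/\epsilon,\qquad \mathcal A\Upsilon\le-c\ \text{ wherever }F\ge F_*+\eta .$$

*Proof.* Let $\mathcal Z$ be the compact set of critical points of $F$ in $\mathcal K_0\cap\{F\ge F_*+\eta\}$.

*Local construction.* At $x_0\in\mathcal Z$, the Jacobian of $v$ is $-a\nabla^2F$. It is similar to a symmetric matrix and has a positive eigenvalue, by Lemma B.2. Choose affine coordinates $(x_+,x_-)$ centered at $x_0$ in which it is diagonal. Let $J_+$ be its positive block, the remaining block being nonpositive.

The center-stable manifold theorem [11] states that a smooth vector field with such a linearization is, near the origin, tangent to the graph $x_+=\varphi(x_-)$ of a $C^2$ function with $\varphi(0)=0$ and $\partial\varphi(0)=0$. Set $y=x_+-\varphi(x_-)$.

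The $C^1$ function $(\partial y)v$ vanishes on $\{y=0\}$, and its derivative in $x_+$ at $x_0$ is $J_+$. Integrating in $x_+$ from the graph gives $\langle y,(\partial y)v\rangle\ge c|y|^2$ near $x_0$. Also $|(\partial y)\Gamma|^2\ge c$, because $a$ is positive definite. On a small neighborhood independent of $\epsilon$, it follows that
$$\mathcal A|y|^2\ge2c|y|^2+c\epsilon^2-C\epsilon^2|y|\ge2c|y|^2+\tfrac c2\epsilon^2 .$$
Let $\psi=\log(n\epsilon^2+|y|^2)$, with $n$ a large constant. Then
$$\mathcal A\psi\ge\frac{2c|y|^2+c\epsilon^2/2}{n\epsilon^2+|y|^2}-\frac{C\epsilon^2|y|^2}{(n\epsilon^2+|y|^2)^2}\ge\frac{(2c-C/n)|y|^2+c\epsilon^2/2}{n\epsilon^2+|y|^2}\ge c_1>0 .$$
Moreover, $|\psi|\le C\ell$ and $|\nabla\psi|\le C/\epsilon$.

*Gluing.* Cover $\mathcal Z$ by finitely many such neighborhoods, with functions $\psi_i$ and a common $c_1$. Choose smooth $\chi_i\ge0$, compactly supported in these neighborhoods, such that $\chi=\sum_i\chi_i>1$ on $\mathcal Z$. If $\mathcal Z$ is empty, take empty sums and $c_1=1$.

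Let $\Psi=\sum_i\chi_i\psi_i$. We have $|\mathcal A\chi_i|\le C(|\nabla F|+\epsilon^2)$ and
$$\mathcal A(\chi_i\psi_i)=\chi_i\mathcal A\psi_i+\psi_i\mathcal A\chi_i+\epsilon^2\langle\nabla\chi_i,a\nabla\psi_i\rangle .$$
Therefore $\mathcal A\Psi\ge c_1\chi-C\ell|\nabla F|-C\epsilon$. Also $\mathcal AF\le-c|\nabla F|^2+C\epsilon^2$.

Put $\Upsilon=C_2\ell^2F-\Psi$. For a large constant $C_2$, Young's inequality gives
$$\mathcal A\Upsilon\le-\ell^2|\nabla F|^2-c_1\chi+\tfrac{c_1}4+C\epsilon .$$
Where $\chi\ge1$, this is at most $-c_1/2$. The set $\mathcal K_0\cap\{F\ge F_*+\eta,\ \chi\le1\}$ is compact and contains no critical point. So the first term gives the same bound there for small $\epsilon$. The bounds on $\Upsilon$ and $\nabla\Upsilon$ follow from those on the $\psi_i$. ∎

### C.4 Conclusion

Fix $\eta>0$. Let $\tau_1=\tau(t)$ and $\tau_0=\tau_1-\ell^3/2$, so that $\tau_0\ge2\ell+1$. By Lemma C.1,
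$$\mathbb P(T\le\tau_1)\le C\exp(-1/\epsilon^2).$$

Let $T_\eta$ be the first time at or after $\tau_0$ when $F\le F_*+\eta$, and put $T'=T_\eta\wedge T\wedge\tau_1$. Itô's formula for $\Upsilon$, together with Lemma C.3 and (15), gives
$$c\,\mathbb E[T'-\tau_0;\ T>\tau_0]\le C\ell^2+\frac C\epsilon\cdot\epsilon^2\ell^3\le C\ell^2 .$$
Hence $\mathbb P(T_\eta\wedge T>\tau_1)\le C/\ell$.

On the event $\{T_\eta\le\tau_1<T\}$, apply Itô's formula to $F$ from $T_\eta$ onward. Since $v\cdot\nabla F\le0$,
$$F(x_{\tau_1})\le F_*+\eta+C\int_{\tau_0}^{\tau_1}\big(\epsilon^2+|a\nabla_x\Delta|\big)\mathbf 1_{\tau<T}\,d\tau+\epsilon\Big|\int_{\tau_0}^{\tau_1}\mathbf 1_{T_\eta\le\tau<T}\,\langle\Gamma^\top\nabla F,dB\rangle\Big| .$$
By (15) and the Itô isometry, the last two terms have expectations $O(\epsilon^2\ell^3)$ and $O(\epsilon\ell^{3/2})$. Markov's inequality and Lemma C.2 now show that, with probability at least $1-C/\ell$, the state at time $\tau_1$ lies in $\mathcal K$ and satisfies $\mathcal F\le F_*+3\eta$.

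The left side of (5) is a continuous function of the rescaled state. By Lemmas B.1 and B.2, it vanishes wherever $\mathcal F=F_*$. By compactness, it is at most $\delta$ on $\{\mathcal F\le F_*+3\eta\}$ once $\eta$ is small enough. ∎

## Appendix D. Miscellaneous Proofs

**Proof of Corollary 3.3.** For any linear Gaussian encoder, $\kappa Q\prec I$ and
$$I(u;X\mid Y)=\tfrac12\log\frac{\det\Sigma}{\det N}=-\tfrac12\log\det(I-\kappa Q).$$
Since $Y\to u\to X$ is a Markov chain, $I(u;X)=I(Y;X)+I(u;X\mid Y)$. Therefore
$$I(u;X)-\beta_{\rm IB}I(Y;X)=-\frac{2\kappa}{\sigma^2}\Phi(Q).$$
The claim follows from Proposition 3.1, Theorem 3.2 and the continuity of $\Phi$. ∎

**Proof of Theorem 3.4.** We have $R(0)=\operatorname{diag}\pi-\pi\pi^\top$. By (4), $Q^*=0$ if and only if $\gamma_1\le\sigma^2/2$. Otherwise $\mathcal I(Q^*)\ge\Phi(Q^*)>\Phi(0)=0$. Also $\mathcal I(Q^*)<H(Y)$, because all posterior probabilities are positive.

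Let $w$ be a unit vector in the range of $Q^*$. By (4),
$$w^\top\mu R(Q^*)\mu w=\tfrac{\sigma^2}2\,w^\top(I-\kappa Q^*)^{-1}w\ge\tfrac{\sigma^2}2 .$$
The left side is the expected posterior variance of $w^\top\mu_Y$. This variable is nonconstant, since $w\in\mathcal V$. Some linear functional of the channel output equals it plus independent noise. So the left side is strictly smaller than the prior variance $w^\top\mu R(0)\mu w$. The Courant–Fischer theorem gives the rank bound. ∎

**Proof of Proposition 3.5.** The range of $Q^*$ is now all of $\mathcal V$, and $\mu P$ maps $\mathbf 1^\perp$ bijectively onto $\mathcal V$. Write $R=R(Q^*)$, so that $R=PRP$. By (4),
$$(\mu P)R(\mu P)^\top=\tfrac{\sigma^2}2(I-\kappa Q^*)^{-1}\quad\text{as operators on }\mathcal V .$$
Inverting gives $R=\frac{\sigma^2}2\big(P(E-\kappa S^*)P\big)^+$. The limiting classifier outputs the posterior, so $\mathbb P(Y=k,\widehat Y=l)=\mathbb E[\bar q_k\bar q_l]=-R_{kl}$. ∎

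**Proof of Corollary 3.6.** Here $\mu R(0)\mu=(\gamma/K)P$, so Theorem 3.4 gives the threshold. The function $\Phi$ is invariant under conjugation by permutation matrices. By uniqueness, so is $Q^*$. Its range lies in $\mathcal V\subseteq\mathbf 1^\perp$, so $Q^*=\omega P$ and $S^*=\gamma\omega P$.

The limiting means are therefore centered, and by (5) they coincide with the rescaled classifier vectors. With equal priors and identity covariance, the Bayes rule selects the nearest mean. Finally, $P(E-\kappa S^*)P=\gamma(1-\kappa\omega)P$, and summing Proposition 3.5 over $k\ne l$ gives the error. ∎

**Proof of Theorem 3.7.** If the limiting means are affinely independent, then $\operatorname{rank}Q^*=K-1$. Proposition 3.5 then gives $\frac{\sigma^2}2\Lambda_{kl}=-\mathbb E[\bar q_k\bar q_l]<0$ for all $k\ne l$. This proves part 2, since matrices of rank at most $K-2$ cannot converge to $P$.

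For part 1, let $w_{kl}=-\Lambda_{kl}>0$ and $d_{kl}^2=(\mu_k-\mu_l)^\top Q(\mu_k-\mu_l)$. Since $\Lambda\mathbf 1=0$, we have $\Lambda=\sum_{k<l}w_{kl}(e_k-e_l)(e_k-e_l)^\top$. For $Q$ with range in $\mathcal V$, it follows that
$$\operatorname{tr}Q=\operatorname{tr}(\Lambda\,\mu Q\mu)=\sum_{k<l}w_{kl}d_{kl}^2 .$$
Thus $Q^*$ minimizes $H(Y\mid X)+\frac{\sigma^2}4\sum_{k<l} w_{kl}d_{kl}^2$ among such matrices, where $X=Q^{1/2}\mu_Y+\xi$.

We bound the conditional entropy from both sides. The inequality $\log(1+x)\le\sqrt x$ gives $-\log\bar q_Y\le\sum_{l\ne Y}\sqrt{\bar q_l/\bar q_Y}$. Taking expectations,
$$H(Y\mid X)\le\sum_{k\ne l}\sqrt{\pi_k\pi_l}\;e^{-d_{kl}^2/8}. \tag{16}$$
In the other direction, for any $k\ne l$,
$$H(Y\mid X)\ge\mathbb E[1-\max_j\bar q_j]\ge\mathbb E\min(\bar q_k,\bar q_l)\ge2\big(\min_j\pi_j\big)\,\mathbb P\big(\mathcal N(0,1)>d_{kl}/2\big). \tag{17}$$

Put $n_\sigma=16\log(1/\sigma)$. Since $\mu P$ is a bijection from $\mathbf 1^\perp$ onto $\mathcal V$, some PSD $Q$ with range in $\mathcal V$ has all $d_{kl}^2=n_\sigma$. By (16), its conditional entropy is at most $K\sigma^2$. Comparing objective values shows that at $Q^*$,
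$$\sum_{k<l}w_{kl}(d_{kl}^2-n_\sigma)\le4K,\qquad H(Y\mid X)=O(\sigma^2n_\sigma).$$
The second bound and (17) imply $d_{kl}^2\ge(1-o(1))n_\sigma$ for every pair. All weights are positive, so the first bound forces $d_{kl}^2/n_\sigma\to1$. Finally, $PS^*P=-\frac12P\,(d_{kl}^2)_{k,l}\,P$, so $PS^*P/(n_\sigma/2)\to P$. ∎

**The Limit $\kappa\to0$.** Write $\Phi_\kappa$ and $Q_\kappa^*$ to show the dependence on $\kappa$. Since $\Phi_\kappa\le\Phi_0$ and $\Phi_\kappa(Q^*_\kappa)\ge0$, we have $\operatorname{tr}Q^*_\kappa\le4H(Y)/\sigma^2$. Also $\Phi_\kappa\to\Phi_0$ uniformly on bounded sets. Every limit point of $Q_\kappa^*$ therefore maximizes $\Phi_0$, and equals $Q_0^*$ by uniqueness. ∎
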